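\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exponentially Accurate Uniform-in-Time Weak Approximation\\ of Stochastic Gradient Descent}
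\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Gao, Li, Liu and Lu proved that, near a strongly convex minimum, two terms of a formal
series approximate stochastic gradient descent with step size $\eta$ up to a weak error
$O(\eta^2)$, uniformly in time. We continue these two terms to a different series and show that
its truncations reach every order, uniformly in time, with no convexity assumption other than a
positive definite Hessian at the minimizer. For analytic losses and test functions, truncation
after about $1/\eta$ terms leaves an error $O(e^{-c/\eta})$, and this is optimal up to the value
of $c$. Under a controllability condition on the noise, the same series combined with a low-pass
filter handles Lipschitz functions and indicators of convex sets. At times $t\ge t_0>0$ the error
is then $O(e^{-c/\eta}+\eta^Ne^{-ct})$ for every $N$. The noise need not have a density or satisfy
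Cram\'er's condition, so mini-batches from a finite data set are covered.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with constant step size $\eta$ minimizes
$f=\E f(\cdot;\xi)$ on $\R^d$ by the iteration
\begin{equation}\label{eq:sgd}
X_{n+1}=F_{\xi_n}(X_n),\qquad F_\xi=\id-\eta g_\xi,\qquad g_\xi=\nabla f(\cdot;\xi),
\end{equation}
where the $\xi_n$ are i.i.d. Typically $\xi$ is a mini-batch from a finite data set, so that $X_n$
takes finitely many values. Weak error analysis looks for a tractable approximation of
$\E_x\varphi(X_n)$, where $X_0=x$ and $\varphi$ is a test function. The standard one is the
diffusion of Li, Tai and E \cite{LTE}. Its generator is $\cL_1+\eta\cL_2$, where
\[
\cL_1=-\nabla f\cdot\nabla,\qquad
\cL_2=-\tfrac14\nabla|\nabla f|^2\cdot\nabla+\tfrac12\mathrm{Tr}(\Sigma\nabla^2),\qquad
\Sigma(x)=\mathrm{Cov}\,g_\xi(x).
\]

Feng, Gao, Li, Liu and Lu \cite{FGLLL} expanded the solution of the corresponding Kolmogorov
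equation formally as $u_0+\eta u_1+\cdots$. They assumed that every sample loss is strongly convex
and $C^7$ on a large enough ball $B$ around the minimizer, and that $\varphi\in C^6$. Their main
result \cite[Theorem 2]{FGLLL} is
\begin{equation}\label{eq:old}
\sup_{n\ge0}\,\sup_{x\in B}\,\bigl|\E_x\varphi(X_n)-(u_0+\eta u_1)(x,n\eta)\bigr|\le C\eta^2 .
\end{equation}
They also observed that further terms of their series bring no gain, because the diffusion itself
is only second order accurate.

Later work has mainly changed the hypotheses or the class of test functions. Li and Wang \cite{LW}
proved a uniform $O(\eta^2)$ bound for the diffusion itself, with its noise cut off at large
distances, when the mean loss is strongly convex and the sample losses are confining. Br\'ehier,
Dambrine and En-Nebbazi \cite{BDE} gave long-time estimates of orders one and two for modified
equations. Dieuleveut, Durmus and Bach \cite{DDB} found the first order term of the stationary
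bias. For Lipschitz test functions, Chen, Shao and Xu \cite{CSX} bounded the Wasserstein distance
between SGD and a diffusion. Wang et al.\ \cite{Wang} showed that the stationary law, without
rescaling, is within $O(\eta\log(1/\eta))$ of a Gaussian in that distance. Seo \cite{Seo} and Zhang
and Xie \cite{ZX} improved this to the sharp $O(\eta)$. The last three papers allow Markovian noise,
which we do not consider. We know of no earlier uniform-in-time approximation of general nonlinear
SGD with order above two for smooth test functions, or above one for Lipschitz test functions.

\subsection{Main Contribution: Weak Approximation Beyond All Orders}

We construct a series $\sum_\ell\eta^\ell v_\ell$ with $v_0=u_0$ and $v_1=u_1$. As in
\cite{FGLLL}, its coefficients solve transport equations along the gradient flow. We prove three
bounds on any compact trapping region in the basin of a nondegenerate minimum.
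\begin{enumerate}[(1)]
\item For losses in $C^{2N+1}$ and $\varphi\in C^{2N}$, the first $N$ terms have error
$O(\eta^N)$ uniformly in time (Theorem~\ref{thm:smooth}). The case $N=2$ is \eqref{eq:old} under
weaker assumptions.
\item For analytic losses and test functions, the error is at most $C(AN\eta)^N$, with $A$ and $C$
independent of $N$. The best truncation replaces $\eta^2$ in \eqref{eq:old} by $e^{-c/\eta}$
(Theorem~\ref{thm:exp}).
\item For analytic losses with controllable noise, the test function may be merely Lipschitz, or
the indicator of a convex set. Once it is filtered, the error at times $t=n\eta\ge t_0>0$ is
$O(e^{-c/\eta}+\eta^Ne^{-ct})$ for every $N$ (Theorem~\ref{thm:rough}).
\end{enumerate}
Analyticity is not assumed in \cite{FGLLL}. It holds for least squares, logistic regression, and
networks with analytic activations and loss. Our approximation is a truncated series, as in
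\eqref{eq:old}; we do not claim that a diffusion is this accurate.

\subsection{Sketch of the Main Approach}

We expand the exact one-step equation of SGD, without passing through a diffusion. The telescoping
sum and the use of exponentially decaying derivatives come from \cite{FGLLL}. Expansions of this
general type are familiar for SDE schemes \cite{TT,DF} and mean field models \cite{GBT}, and
Theorem~\ref{thm:smooth} is a direct extension of these ideas. Optimal truncation is classical in
deterministic backward error analysis \cite{BG,HL}. To apply it on an infinite time interval, we
work on complex domains that the gradient flow maps strictly into themselves. Each order in $\eta$
costs two derivatives, and integration along the flow returns one. Hence $v_\ell$ grows like
$A^\ell\ell!$, uniformly in time.

The resulting error is so small that the series remains accurate for test functions with
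frequencies up to a small multiple of $1/\eta$. Theorem~\ref{thm:rough} therefore reduces to showing
that the law of $X_n$, although it may be discrete, carries very little at higher frequencies. For
sums of independent variables this is the role of Cram\'er's condition \cite{BR}. Here the
dynamics provides a substitute, in three ranges.
\begin{itemize}
\item Near frequency $1/\eta$, the flow moves every frequency off resonance with the noise. We
detect this by differencing, in the manner of Weyl and van der Corput.
\item At frequency $\eta^{-k}$, iterated commutators of the maps $F_\xi$ produce displacements of
the matching size. This is a discrete form of H\"ormander's bracket argument \cite{Hor}.
Commutators are used for random walks in a related way in \cite{Dol,LM}.
\item In equilibrium, a commutator identity of Friedrichs type shows that the filtered stationary
law is almost stationary. Contraction then controls the remaining frequencies.
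\end{itemize}

\subsection{Outline}

Section~\ref{sec:main} contains the theorems and the main steps of their proofs.
Section~\ref{sec:ex} gives examples that show their limits, and Section~\ref{sec:concl} lists open
questions. The technical estimates are proved in the appendices.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{ass}
There are a compact set $K\subset\R^d$ with $0$ in its interior and $\eta_0\in(0,1]$ such that
\begin{enumerate}[(1)]
\item $F_\xi(K)\subset K$ for all $\xi$ and all $0<\eta\le\eta_0$;
\item $\nabla f(0)=0$, the matrix $H=\nabla^2f(0)$ is positive definite, and the gradient flow of
$f$ converges to $0$ from every point of $K$.
\end{enumerate}
\end{assumption}

This is assumed throughout, and always $\eta\le\eta_0$. The setting of \cite{FGLLL} is a special
case. There $x\cdot g_\xi(x)\ge\gamma|x|^2-b|x|$ on a ball of radius $R>b/\gamma$. Small steps
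therefore decrease $|x|$ near the boundary, and $K$ can be taken to be the closed ball.

Only the values of $g_\xi$ near $K$ matter. We multiply by a cutoff, so that all $g_\xi$ vanish
outside a common ball. Let $\bar g=\E g_\xi$, which equals $\nabla f$ near $K$, and let $\Phi_t$ be
the flow of $-\bar g$. Put $K_r=\{z\in\CC^d:\dist(z,K)<r\}$, and denote complex balls by $B_\CC$.
\begin{itemize}
\item The gradients are \emph{of class $C^m$} if the $g_\xi$ are bounded in $C^m(\R^d)$ uniformly
in $\xi$.
\item They are \emph{analytic} if this holds for all $m$ and, for some $r_0,g_*>0$, each $g_\xi$
extends holomorphically from $K_{r_0}\cap\R^d$ to $K_{r_0}$, with $|g_\xi|\le g_*$. We then write
$\|\varphi\|_{\rm an}=\sup_{K_{r_0}}|\varphi|$ for $\varphi$ holomorphic on $K_{r_0}$.
\end{itemize}
Uniformity in $\xi$ is automatic for a finite data set. Fix $\lambda>0$ with $2\lambda$ smaller
than every eigenvalue of $H$. Positive constants $c,C$ may change from line to line, and never
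depend on $\eta$, $n$, $x$ or $\varphi$. We write $S\psi=\E\,\psi\circ F_\xi$, so that
$\E_x\varphi(X_n)=S^n\varphi(x)$, and $\mu_n$ is the law of $X_n$. A \emph{word of length $j$} is a
random map with the law of $F^{(j)}=F_{\xi_{j-1}}\circ\cdots\circ F_{\xi_0}$.

\subsection{Formal Series Expansion}\label{sec:series}

We need some standard facts about the flow. They are proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
Let the gradients be of class $C^m$ with $m\ge2$.
\begin{enumerate}[(i)]
\item Fix $T$. For $j\eta\le T$, $z\in\R^d$ and $u>0$,
\[
\PP\bigl(|F^{(j)}(z)-\Phi_{j\eta}(z)|+|DF^{(j)}(z)-D\Phi_{j\eta}(z)|>u\bigr)\le Ce^{-cu^2/\eta}.
\]
For analytic gradients this also holds for $z\in K_{r_0/4}$, provided that $g_*T\le r_0/4$.
\item For $t\ge0$ we have $\Phi_t(K)\subset K$, and $|D^k\Phi_t|\le Ce^{-2\lambda t}$ on $K$ for
$0\le k\le m$.
\item For analytic gradients there are $r_1>0$ and $C_0\ge1$ such that, for all $t\ge0$, the map
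$\Phi_t:K_{r_1}\to K_{r_0/2}$ is holomorphic and $|\Phi_t|+|D\Phi_t|\le C_0e^{-2\lambda t}$ on
$K_{r_1}$.
\item For analytic gradients and small $\eta$, SGD has a unique invariant law $\pi$ on $K$, and the
Wasserstein distance satisfies $W_1(\mu_n,\pi)\le Ce^{-cn\eta}$ for $x\in K$.
\end{enumerate}
\end{lemma}

For functions $w(x,t)$ and $R(x,t)$ define
\begin{gather*}
\Delta_hw(x,t)=\E\,w(x-hg_\xi(x),t)-w(x,t+h),\qquad
\cB_jw=\frac1{j!}\,\partial_h^j\Delta_hw\Big|_{h=0},\\
\cI R(x,t)=\int_0^tR(\Phi_s(x),t-s)\,ds .
\end{gather*}
The one-step equation of SGD is $\Delta_\eta w=0$. We have $\cB_1=-\bar g\cdot\nabla-\partial_t$ and
$\cB_1\cI R=-R$. Set
\begin{equation}\label{eq:rec}
v_0(x,t)=\varphi(\Phi_t(x)),\qquad
v_\ell=\sum_{j=1}^{\ell}\cI\cB_{j+1}v_{\ell-j}\quad(\ell\ge1),\qquad
v^{<N}[\varphi]=\sum_{\ell=0}^{N-1}\eta^\ell v_\ell .
\end{equation}
The $v_\ell$ do not depend on $\eta$. By construction $v^{<N}[\varphi](\cdot,0)=\varphi$ and
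\begin{equation}\label{eq:cancel}
\sum_{j=1}^{k}\cB_jv_{k-j}=0\qquad(k\ge1).
\end{equation}
On $K$ we have
$\cB_2v_0=\frac12\mathrm{Tr}\bigl((\Sigma+\nabla f\otimes\nabla f)\nabla^2v_0\bigr)-\frac12\cL_1^2v_0=\cL_2v_0$.
Thus $v^{<2}=u_0+\eta u_1$ is exactly the approximation in \eqref{eq:old}.

The series is local:
\begin{equation}\label{eq:local}
v_\ell(x,t)=\sum_{|J|\le2\ell}c_{\ell,J}(x,t)\,(\partial^J\varphi)(\Phi_t(x)),
\end{equation}
with coefficients independent of $\varphi$. This follows by induction. The operator $\cB_{j+1}$
raises the order of such an expression by at most $j+1\le2j$, and $\cI$ preserves it because
$\Phi_{t-s}\circ\Phi_s=\Phi_t$.

The following estimates are proved in Appendix~\ref{app:decay}.

\begin{proposition}\label{prop:decay}
\begin{enumerate}[(i)]
\item Let the gradients and $\varphi$ be of class $C^{2N}$, and let $\ell<N$. Then
$v_\ell\in C^{2N-2\ell}$. Its derivatives in $(x,t)$ of orders $1,\dots,2N-2\ell$ are bounded for
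$x\in K$ by $C_N\|\varphi\|_{C^{2N}(K)}e^{-\lambda t}$.
\item Let the gradients be analytic. There are $A,C$ such that for all $0\le\ell<N$, $x\in K$ and
$t\ge0$, the function $h\mapsto\Delta_hv_\ell(x,t)$ is holomorphic in $|h|<2/A$. It is bounded there
by $C(AN)^\ell\|\varphi\|_{\rm an}e^{-\lambda t}$.
\end{enumerate}
\end{proposition}

\subsection{Dynamics of SGD with Smooth Test Functions}

\begin{theorem}\label{thm:smooth}
Let $N\ge1$, and let the gradients and $\varphi$ be of class $C^{2N}$. Then
\[
\sup_{n\ge0}\,\sup_{x\in K}\,\bigl|\E_x\varphi(X_n)-v^{<N}[\varphi](x,n\eta)\bigr|
\le C_N\|\varphi\|_{C^{2N}(K)}\,\eta^N .
\]
\end{theorem}

\begin{theorem}\label{thm:exp}
Let the gradients be analytic. There are $A,C$ such that, for all $\eta\le1/(eA)$, all $N\ge1$ and
all $\varphi$ bounded and holomorphic on $K_{r_0}$,
\begin{equation}\label{eq:gevrey}
\sup_{n\ge0}\,\sup_{x\in K}\,\bigl|\E_x\varphi(X_n)-v^{<N}[\varphi](x,n\eta)\bigr|
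\le C(AN\eta)^N\|\varphi\|_{\rm an}.
\end{equation}
In particular, let $v^*=v^{<N_\eta}$ with $N_\eta=\lfloor1/(eA\eta)\rfloor$. Then
\begin{equation}\label{eq:exp}
\sup_{n\ge0}\,\sup_{x\in K}\,\bigl|\E_x\varphi(X_n)-v^*[\varphi](x,n\eta)\bigr|
\le C\exp\Bigl(-\frac1{eA\eta}\Bigr)\|\varphi\|_{\rm an}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:smooth} and~\ref{thm:exp}]
Write $v=v^{<N}[\varphi]$. Then
\[
S^n\varphi-v(\cdot,n\eta)=\sum_{j=0}^{n-1}S^{n-1-j}\bigl[\Delta_\eta v(\cdot,j\eta)\bigr],
\]
and $S$ does not increase the supremum norm on $K$. So if
$|\Delta_\eta v(\cdot,t)|\le M\eta e^{-\lambda t}$ on $K$, the error is at most $CM$. By
\eqref{eq:cancel},
\begin{equation}\label{eq:res}
\Delta_\eta v=\sum_{\ell<N}\eta^\ell\Bigl(\Delta_\eta v_\ell-\sum_{j=1}^{N-\ell}\eta^j\cB_jv_\ell\Bigr).
\end{equation}
The bracket is a Taylor remainder of order $N-\ell+1$ for $h\mapsto\Delta_hv_\ell$.

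For Theorem~\ref{thm:smooth}, note that $N-\ell+1\le2N-2\ell$, and that $x-hg_\xi(x)\in K$ for
$0\le h\le\eta$. By Proposition~\ref{prop:decay}(i), each term of \eqref{eq:res} is at most
$C_N\|\varphi\|_{C^{2N}(K)}\eta^{N+1}e^{-\lambda t}$.

For Theorem~\ref{thm:exp}, Proposition~\ref{prop:decay}(ii) and Cauchy's estimate bound the
$\ell$th term by
\[
C(AN\eta)^\ell(A\eta/2)^{N-\ell+1}\|\varphi\|_{\rm an}e^{-\lambda t}
\le 2^{\ell-N}\,CA\eta\,(AN\eta)^N\|\varphi\|_{\rm an}e^{-\lambda t}.
\]
Summing over $\ell$ gives \eqref{eq:gevrey}. Since $AN_\eta\eta\le1/e$, we obtain \eqref{eq:exp}.
\end{proof}

\begin{corollary}\label{cor:conc}
For analytic gradients and small $\eta$,
$\PP_x(|X_n-\Phi_{n\eta}(x)|>u)\le Ce^{-cu^2/\eta}$ for all $n\ge0$, $x\in K$ and $u>0$.
\end{corollary}

\begin{proof}
Put $y=\Phi_{n\eta}(x)$ and $\varphi(z)=\bigl(\sum_i(z_i-y_i)^2\bigr)^N$. By \eqref{eq:local},
$v^{<N}[\varphi](x,n\eta)=0$. Hence \eqref{eq:gevrey} gives $\E_x|X_n-y|^{2N}\le(CN\eta)^N$ for
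every $N\ge1$. It follows that $\E_x\exp(c|X_n-y|^2/\eta)\le C$.
\end{proof}

\subsection{Dynamics of SGD with Rough Test Functions}

In this subsection the gradients are analytic, and we assume Kalman's controllability condition:
\begin{equation}\label{eq:kalman}
\sum_{i=0}^{d-1}H^i\,\Sigma(0)\,H^i\quad\text{is positive definite.}
\end{equation}
It says that the limiting covariance $\int_0^\infty e^{-sH}\Sigma(0)e^{-sH}ds$ is invertible. It
holds whenever $\Sigma(0)$ is invertible, and it can hold when $\Sigma(0)$ has rank one.

Let $p_0=1/(12Ar_0)$, with $A$ from Theorem~\ref{thm:exp}. Fix a real, even, smooth function $\chi$
with $\chi(p)=1$ for $|p|\le p_0$ and $\chi(p)=0$ for $|p|\ge2p_0$. Define the low-pass filter
\[
\Pi\varphi=\kappa*\varphi,\qquad
\kappa(y)=(2\pi)^{-d}\int e^{\ii\theta\cdot y}\chi(\eta\theta)\,d\theta .
\]
Then $\int\kappa=1$, $\|\kappa\|_{L^1}\le C$ and $|\kappa|\le C\eta^{-d}$. Fix an open ball
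$B_*\supset K$. Let $\mathcal T$ consist of the $1$-Lipschitz functions vanishing outside $B_*$ and
the indicators of convex Borel subsets of $B_*$. The restriction to $B_*$ loses nothing, since
$X_n\in K$.

\begin{theorem}\label{thm:rough}
Let the gradients be analytic and assume \eqref{eq:kalman}. There is $c>0$ with the following
property. For every $N\ge1$ and $t_0>0$ there are $C,\eta_1>0$ such that
\[
\sup_{\varphi\in\mathcal T}\,\sup_{x\in K}\,
\bigl|\E_x\varphi(X_n)-v^*[\Pi\varphi](x,n\eta)\bigr|
\le C\bigl(e^{-c/\eta}+\eta^Ne^{-cn\eta}\bigr)
\]
whenever $\eta\le\eta_1$ and $n\eta\ge t_0$.
\end{theorem}

By \eqref{eq:local}, $v^*[\Pi\varphi](x,t)$ is the integral of $\varphi$ against a smooth signed
density. This density is a finite combination of derivatives of $\kappa$ centered at $\Phi_t(x)$.

The proof uses two propositions, which hold under the hypotheses of the theorem for small $\eta$.
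They are proved in Appendices~\ref{app:fourier} and~\ref{app:stat}. Let $B'$ be a ball containing
the $1$-neighborhood of $B_*$ and the supports of all the $g_\xi$.

\begin{proposition}\label{prop:fourier}
Let $k,M\ge1$ be integers and let $t_0>0$. Then $|\E_xe^{\ii\theta\cdot X_n}|\le C\eta^M$ for
$x\in K$, $n\eta\ge t_0$ and $p_0/\eta\le|\theta|\le\eta^{-k}$.
\end{proposition}

\begin{proposition}\label{prop:stat}
If $\varphi$ is $1$-Lipschitz and vanishes outside $B'$, then
$|\int(\varphi-\Pi\varphi)\,d\pi|\le Ce^{-c/\eta}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
By the Paley--Wiener estimate for $\kappa$, the function $\Pi\varphi$ is entire and
\[
\|\Pi\varphi\|_{\rm an}\le Ce^{2p_0r_0/\eta}\|\varphi\|_\infty=Ce^{1/(6A\eta)}\|\varphi\|_\infty .
\]
Since $1/6<1/e$, \eqref{eq:exp} shows that $v^*[\Pi\varphi](x,n\eta)$ is within $Ce^{-c/\eta}$ of
$\int\Pi\varphi\,d\mu_n$. It remains to estimate $\int(\varphi-\Pi\varphi)\,d\mu_n$.

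Let $d_n$ be the supremum of its absolute value over $1$-Lipschitz $\varphi$ vanishing outside
$B'$. Mollify such a $\varphi$ at scale $\eta^k$, using a Schwartz kernel whose Fourier transform is
supported in the unit ball. This changes $\varphi-\Pi\varphi$ by $O(\eta^k)$ uniformly. Afterwards
its Fourier transform is bounded and supported in $p_0/\eta\le|\theta|\le\eta^{-k}$.
Proposition~\ref{prop:fourier} with $M=k(d+1)$ gives
\[
d_n\le C_k\eta^k\qquad(n\eta\ge t_0).
\]
On the other hand, $\Lip(\varphi-\Pi\varphi)\le C$. So Proposition~\ref{prop:stat} and
Lemma~\ref{lem:flow}(iv) give $d_n\le C(e^{-c/\eta}+e^{-cn\eta})$. Taking the geometric mean of the
two bounds, we find for every $k$ that
\begin{equation}\label{eq:dn}
d_n\le C_k\eta^k\bigl(e^{-c/\eta}+e^{-cn\eta}\bigr),
\end{equation}
with $c$ independent of $k$ and $t_0$. This settles the Lipschitz case.

Now let $E\subset B_*$ be convex and let $0<\epsilon\le1$. The functions
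$\min\{1,\dist(\cdot,E^c)/\epsilon\}$ and $(1-\dist(\cdot,E)/\epsilon)_+$ are
$\epsilon^{-1}$-Lipschitz, and they enclose $\mathbf 1_E$. They differ only on the
$\epsilon$-neighborhood of $\partial E$, which has volume at most $C\epsilon$. Since
$\int\Pi\varphi\,d\mu_n=\int\varphi\,(\kappa*\mu_n)$ and $|\kappa*\mu_n|\le C\eta^{-d}$, we get
\[
\Bigl|\int(\mathbf 1_E-\Pi\mathbf 1_E)\,d\mu_n\Bigr|\le d_n/\epsilon+C\eta^{-d}\epsilon .
\]
The infimum over $\epsilon$ is at most $C(\eta^{-d}d_n)^{1/2}$. Now use \eqref{eq:dn} with
$k=2N+d$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[The rates are sharp]
Let $d=1$ and $g_\xi(x)=x-\xi$, with $\xi=\pm1$ equally likely. Up to an affine change of variable,
this is the first example in \cite{FGLLL}. Take $K=[-1,1]$, $r_0=1$, $x=0$ and
$n=\lceil1/\eta\rceil$. We claim that
\begin{equation}\label{eq:lower}
\inf_{N\ge1}\ \sup_{\|\varphi\|_{\rm an}\le1}
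\bigl|\E_0\varphi(X_n)-v^{<N}[\varphi](0,n\eta)\bigr|\ge e^{-C/\eta}.
\end{equation}
Thus no rule for truncating the series improves on \eqref{eq:exp}, apart from the constants.

Let $\varphi_m(z)=(z/2)^{2m}$, so that $\|\varphi_m\|_{\rm an}\le1$. For this test function
$v_\ell(0,t)=0$ when $\ell<m$, by \eqref{eq:local}. At a fixed time $t$, the iterate divided by
$\sqrt\eta$ is a Rademacher sum. It converges, with all its moments, to a centered Gaussian of
variance $\sigma_t^2=(1-e^{-2t})/2$. Theorem~\ref{thm:smooth} with $N=m+1$ therefore gives
\[
v_m(0,t)=(2m-1)!!\,(\sigma_t^2/4)^m\ge\bigl(m/(10e)\bigr)^m\qquad(t\ge1).
\]
If $N-1\ge60/\eta$, take $\varphi_{N-1}$. The truncated series is then at least $2$, while the
expectation lies in $[0,1]$. If $N-1<60/\eta$, take $\varphi_N$. The truncated series is then $0$.
With probability $2^{-n}$ all signs are positive, and in that case $X_n\ge1/2$. So the expectation
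is at least $2^{-n}4^{-2N}$. This proves \eqref{eq:lower}.

In the same model, $\varphi(x)=|x|^{2N-1/2}$ belongs to $C^{2N-1}$. Its truncated series vanishes at
$x=0$, while $\E_0\varphi(X_n)$ is of order $\eta^{N-1/4}$. So the class $C^{2N}$ of test functions
in Theorem~\ref{thm:smooth} cannot be replaced by $C^{2N-1}$.
\end{example}

\begin{example}[The hypotheses of Theorem~\ref{thm:rough}]
The approximation gives mass zero to Lebesgue null sets. So $t_0=0$ is not allowed, and for a finite
data set $\mathcal T$ cannot contain the indicators of all Borel sets.

Condition \eqref{eq:kalman} cannot be dropped. If it fails for $g_\xi(x)=Hx-\xi$, then the iterates
started at $0$ stay in a proper subspace, which is a convex null set.

Analyticity cannot be weakened to $C^\infty$ either. Let $\xi=\pm1$ be equally likely, and put
$K=[-4,4]$ and $g_\xi(x)=(2+\xi)x+\xi b(x)$. Here $b$ is smooth and supported in $(-1,1)$, with
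$b(0)\ne0$ and $|b'|\le1/4$. Both sample losses are strongly convex, and $\Sigma(0)>0$. For $x=4$ and
$n\eta\le1/4$ the iterates stay in $[1,4]$, where the two maps are linear and commute. Thus $X_n$
depends only on the number of positive signs, and it has an atom of mass at least $c\sqrt\eta$. On
this time interval no approximation by a density has error $o(\sqrt\eta)$ over convex sets.
\end{example}

\section{Conclusion}\label{sec:concl}

The second order barrier in \cite{FGLLL} comes from the intermediate diffusion. A local series built
from the one-step equation describes SGD for all times up to an exponentially small error, and after
filtering it also describes the probabilities of convex sets. Our constants depend on the problem,
including its dimension, and we have not identified the best exponent in \eqref{eq:exp}. We also do
not know the true error for rough test functions at a fixed time, where Theorem~\ref{thm:rough} shows
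only that it is smaller than every power of $\eta$.

\appendix

\section{Proof of the Technical Lemma in Section~\ref{sec:series}}\label{app:flow}

(i) The pair $Y_j=(F^{(j)}(z),DF^{(j)}(z))$ satisfies $Y_{j+1}=Y_j-\eta a_{\xi_j}(Y_j)$, where
$a_\xi(x,J)=(g_\xi(x),Dg_\xi(x)J)$. The pair $(\Phi_t(z),D\Phi_t(z))$ solves
$\dot Y=-\E a_\xi(Y)$. Up to time $T$ both stay in a convex region on which the $a_\xi$ are uniformly
bounded and Lipschitz. In the complex case this holds because their first components stay within
$r_0/4$ of $z$. By Gronwall's inequality the difference is at most
$C(\eta+\max_{j\le T/\eta}|M_j|)$, where $M_j$ is a martingale with increments $O(\eta)$. The maximal
Azuma--Hoeffding inequality gives the claim.

(ii) Letting $\eta\to0$ in (i) shows that the closed set $K$ is invariant under $\Phi_t$. On a small
ball around $0$ we have $\nabla^2f\ge2\lambda I$. This ball is invariant, and by compactness all
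trajectories from $K$ have entered it by a common time. Hence $|\Phi_t|\le Ce^{-2\lambda t}$ on $K$,
and the linearized flow from time $s$ to time $t$ has norm at most $Ce^{-2\lambda(t-s)}$. For
$k\ge2$, the derivative $D^k\Phi_t$ solves the linearized equation with a source. Each term of the
source contains at least two lower derivatives of $\Phi_t$, so it is $O(e^{-4\lambda t})$ by
induction. Duhamel's formula gives the bound.

(iii) On a small complex ball around $0$, the Hermitian part of $D\bar g$ is at least $2\lambda I$.
By continuous dependence, all trajectories from a small complex neighborhood of $K$ enter this ball by
a common time, without leaving $K_{r_0/2}$. Now argue as in (ii).

(iv) By (iii), the restriction of $\Phi_t$ to $K$ has Lipschitz constant at most $Ce^{-2\lambda t}$.
To see this, use the bound on $D\Phi_t$ for points at distance less than $r_1$, and the bound on
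$\Phi_t$ for the others. Choose $T$ so that this constant is at most $1/4$ for $t\ge T$, and put
$j=\lceil T/\eta\rceil$. Applying (i) along the segment from $x$ to $x'$ gives
\[
\E|F^{(j)}(x)-F^{(j)}(x')|\le(\tfrac14+C\sqrt\eta)|x-x'|\le\tfrac12|x-x'|\qquad(x,x'\in K).
\]
So $j$ steps contract $W_1$ by the factor $1/2$, and the contraction principle applies. \qed

\section{Proof of the Decay Estimates}\label{app:decay}

\begin{proof}[Proof of Proposition~\ref{prop:decay}(i)]
Write $w\in\mathcal E^m$ if $w\in C^m$ and its derivatives in $(x,t)$ of orders $1,\dots,m$ are
$O(e^{-\lambda t})$ on $K$. Lemma~\ref{lem:flow}(ii) and the equation
$\partial_tv_0=-\bar g\cdot\nabla v_0$ give $v_0\in\mathcal E^{2N}$.

Suppose that $R\in\mathcal E^m$ with $1\le m\le2N$, and that $R$ itself is $O(e^{-\lambda t})$ on
$K$. Every term in a spatial derivative of $R(\Phi_s(x),t-s)$ contains a derivative of $\Phi_s$, and
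is therefore $O(e^{-2\lambda s}e^{-\lambda(t-s)})$. So the spatial derivatives of $\cI R$ are
$O(e^{-\lambda t})$. The mixed derivatives are bounded by differentiating
$\partial_t\cI R=-\bar g\cdot\nabla\cI R+R$. Hence $\cI R\in\mathcal E^m$.

The operator $\cB_{j+1}$ contains only derivatives of order $j+1\le2j$. If
$v_{\ell-j}\in\mathcal E^{2N-2\ell+2j}$, then $R=\cB_{j+1}v_{\ell-j}$ satisfies the above hypotheses
with $m=2N-2\ell$. Induction in \eqref{eq:rec} finishes the proof. All the bounds are linear in
$\|\varphi\|_{C^{2N}(K)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}(ii)]
\emph{Step 1: domains adapted to the flow.} On $K_{r_1}$ define
\[
V(z)=\sup_{s\ge0}e^{2\lambda s}\dist(\Phi_s(z),K).
\]
By Lemma~\ref{lem:flow}, $V$ is finite and locally $C_0$-Lipschitz, it vanishes on $K$, and
$V\ge\dist(\cdot,K)$. Moreover, $V(\Phi_s(z))\le e^{-2\lambda s}V(z)$ if $V(z)<r_1$. Put $r=r_1/2$
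and $\Gamma=C_0g_*+2\lambda r$. For $\rho\le r$ let
\[
\cV(z,t)=V(z)+\Gamma\dist(t,[0,\infty)),\qquad
\cD_\rho=\{(z,t)\in K_{r_1}\times\CC:\cV(z,t)<\rho\}.
\]
For $w$ holomorphic on $\cD_\rho$, define the seminorm
\[
\|w\|_\rho=\inf_{a\in\CC}\,\sup_{\cD_\rho}e^{\lambda\re t}|w(z,t)-a| .
\]

Given $(z,t)\in\cD_r$, let $t^*$ be the point of $[0,\infty)$ nearest to $t$. Let $s$ run straight
from $0$ to $t-t^*$, and then horizontally to $t$. Denote arc length by $\sigma$, and continue
$\Phi_s(z)$ along this path. On the first leg, $\cV(\Phi_s(z),t-s)$ decreases at rate at least
$\Gamma-C_0g_*=2\lambda r$. On the second leg, $t-s$ is real and nonnegative, and the decay of $V$
applies. The first leg has length at most $r/\Gamma$. Hence the continuation exists, and
\begin{equation}\label{eq:path}
\cV(\Phi_s(z),t-s)\le e^{-2\lambda\sigma}\cV(z,t),\qquad |\Phi_s(z)|\le Ce^{-2\lambda\sigma}.
\end{equation}
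The path depends continuously on $t$, so $\Phi_t(z)$ is holomorphic on $\cD_r$. By Cauchy's theorem,
integration along the path extends $\cI$ to an operator on holomorphic functions on each $\cD_\rho$.
By \eqref{eq:path} and the Schwarz lemma, $\|v_0\|_r\le C\|\varphi\|_{\rm an}$.

\emph{Step 2: Cauchy's estimate.} Suppose that $\cV(z,t)\le\rho-\delta$ and $|h|<\delta/\Gamma$. Then
$(z-hg_\xi(z),t)$ and $(z,t+h)$ lie in $\cD_\rho$. Since $\Delta_h$ annihilates constants and
$e^{\lambda r/\Gamma}\le2$,
\begin{equation}\label{eq:cauchy}
|\Delta_hw(z,t)|\le4e^{-\lambda\re t}\|w\|_\rho,\qquad
|\cB_jw(z,t)|\le4(\Gamma/\delta)^je^{-\lambda\re t}\|w\|_\rho .
\end{equation}

\emph{Step 3: integration returns one derivative.} We claim that there is $C_1$ such that
\begin{equation}\label{eq:gain}
\|\cI\cB_jw\|_\rho\le(C_1/\delta)^{j-1}\|w\|_{\rho+\delta}
\qquad(j\ge2,\quad r/2\le\rho<\rho+\delta\le r).
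\end{equation}
Assume $\|w\|_{\rho+\delta}\le1$, put $R=\cB_jw$, and let $(z,t)\in\cD_\rho$. Fix a constant
$\sigma_0>r/\Gamma$ such that $|\Phi_s(z)|<r/(4C_0)$ for $\sigma\ge\sigma_0$.

For $\sigma\le\sigma_0$, \eqref{eq:path} gives $\cV(\Phi_s(z),t-s)\le\rho-c\sigma$. By
\eqref{eq:cauchy}, this part of the integral $\cI R(z,t)$ is at most
\[
Ce^{-\lambda\re t}\int_0^{\sigma_0}\Bigl(\frac{\Gamma}{\delta+c\sigma}\Bigr)^jd\sigma
\le C\,\Gamma^j\delta^{1-j}e^{-\lambda\re t}.
\]

On the rest of the path, $u=t-s$ is real and runs through an interval $[0,u_0]$; we put $u_0=0$ if
this part is empty. We have $u\ge\re t-\sigma$ and $u_0\ge\re t-\sigma_0$. On the ball
$|z'|<r/(4C_0)$ we have $V<r/4$, so \eqref{eq:cauchy} gives $|R(z',u)|\le C^je^{-\lambda u}$ there.
By the Schwarz lemma, replacing $R(\Phi_s(z),u)$ by $R(0,u)$ changes the integral by at most
\[
C^j\int_0^\infty e^{-2\lambda\sigma}e^{-\lambda(\re t-\sigma)}d\sigma\le C^je^{-\lambda\re t}.
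\]
Finally, $\int_0^{u_0}R(0,u)\,du$ differs from the constant $\int_0^\infty R(0,u)\,du$ by at most
$C^je^{-\lambda\re t}$. As $\delta\le r$ and $j\le2(j-1)$, these three bounds give \eqref{eq:gain}.

\emph{Step 4: induction.} Given $N$, put $\delta=r/(2N)$ and $m_\ell=\|v_\ell\|_{r-\ell\delta}$ for
$\ell<N$. By \eqref{eq:rec} and \eqref{eq:gain},
\[
m_\ell\le\sum_{j=1}^\ell(C_1/\delta)^jm_{\ell-j},\qquad\text{and hence}\qquad
m_\ell\le(2C_1/\delta)^\ell m_0 .
\]
Take $A=4\max\{C_1,\Gamma\}/r$. Then $\|v_\ell\|_{r/2}\le C(AN)^\ell\|\varphi\|_{\rm an}$. Since
$\cV=0$ on $K\times[0,\infty)$, the first bound in \eqref{eq:cauchy} applies there for
$|h|<r/(2\Gamma)$. This disc contains $|h|<2/A$.
\end{proof}

\section{Proof of the Fourier Decay Estimate}\label{app:fourier}

In this appendix and the next, the hypotheses of Theorem~\ref{thm:rough} hold and $\eta$ is small.
Let $\xi,\xi'$ be independent samples, and put $\zeta=g_{\xi'}-g_\xi$. For vector fields write
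$\ad_gb=Db\,g-Dg\,b$, and abbreviate $\ad=\ad_{\bar g}$. Direct differentiation gives
\begin{equation}\label{eq:lie}
\frac d{dt}\Bigl[D\Phi_t(x)^{-1}b(\Phi_t(x))\Bigr]=-D\Phi_t(x)^{-1}(\ad b)(\Phi_t(x))
\qquad(t\in\R).
\end{equation}

\begin{lemma}\label{lem:bracket}
For every $k\ge1$ there are $k'\ge k$, $c>0$ and a neighborhood $U\subset\R^d$ of $K$ such that
\[
\sum_{i=k}^{k'}\E\,|v\cdot\ad^i\zeta(x)|^2\ge c|v|^2\qquad(x\in U,\ v\in\CC^d).
\]
\end{lemma}

\begin{proof}
It suffices to treat real $v$. We have $\ad^i\zeta(0)=(-H)^i\zeta(0)$ and
$\E\,\zeta(0)\otimes\zeta(0)=2\Sigma(0)$. Since $H$ is invertible, \eqref{eq:kalman} gives the
inequality at $0$ with $k'=k+d-1$. By continuity it holds near $0$.

Suppose that $x\in K$ and $v\ne0$ satisfy $v\cdot\ad^i\zeta(x)=0$ almost surely for all $i\ge k$.
For each such $i$, the function $t\mapsto v\cdot D\Phi_t(x)^{-1}\ad^i\zeta(\Phi_t(x))$ is real
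analytic on $[0,\infty)$. By \eqref{eq:lie} all its derivatives vanish at $0$, so it is identically
zero. For large $t$ this contradicts the inequality near $0$.

Therefore the open sets $\{(x,v):\E|v\cdot\ad^i\zeta(x)|^2>0\}$, $i\ge k$, cover
$K\times\{|v|=1\}$. Compactness and continuity finish the proof.
\end{proof}

\subsection{Moderate Frequencies}

\begin{lemma}\label{lem:moderate}
Let $t_0,r>0$. There are $\alpha\ge1$ and $c,C$ with the following property. Let $x\in K$,
$t=n\eta\ge t_0$ and $y=\Phi_t(x)$. Let $b$ be a Borel function on $\R^d\cup B_\CC(y,r)$ that is
holomorphic on the ball and satisfies $|b|\le1$. If $\Lambda=\eta|\theta|\ge p_0$, then
\[
\bigl|\E_x\,b(X_n)e^{\ii\theta\cdot X_n}\bigr|\le C\exp\bigl(-c\Lambda^{-\alpha}/\eta\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $r\le r_0$. Put $p=\eta\theta$, and let $k_1$ be the value of $k'$ in
Lemma~\ref{lem:bracket} for $k=1$.

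\emph{Step 1: a time without resonance.} Let $x_s=\Phi_{-s}(y)$ and
$\omega(s)=p\cdot D\Phi_s(x_s)\zeta(x_s)$. By \eqref{eq:lie},
$\omega^{(i)}(0)=p\cdot\ad^i\zeta(y)$. Let $\epsilon$ be a small constant. If
$\Lambda>\epsilon/\eta$, the assertion is trivial. Otherwise choose a multiple $\tau$ of $\eta$ in
$[\epsilon/(2\Lambda),\epsilon/\Lambda]$. For $1\le i\le k_1$,
\[
\omega_i:=\sum_{l=0}^i(-1)^{i-l}\binom il\omega(l\tau)
=\tau^i\bigl(p\cdot\ad^i\zeta(y)+O(\Lambda\tau)\bigr).
\]
For small $\epsilon$, Lemma~\ref{lem:bracket} gives
$\sum_i\E\,\omega_i^2\ge c\Lambda^2\tau^{2k_1}$. Also $|\omega_i|\le C\epsilon\le1$. Since the
coefficients are integers,
\[
|\omega_i|=\dist(\omega_i,2\pi\mathbb Z)\le2^i\max_{0\le l\le k_1}\dist(\omega(l\tau),2\pi\mathbb Z).
\]
So there is $s=j\eta\in[0,k_1\tau]$ with $\E(1-\cos\omega(s))\ge c\Lambda^{-2k_1}$. We take
$\epsilon$ small enough that $s\le\min\{t_0/2,\,r/(4g_*)\}$. In particular $x_s\in K$. Put
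\[
p'=D\Phi_s(x_s)^Tp,\qquad a(z)=\E\,e^{-\ii p'\cdot g_\xi(z)}.
\]
Then $|a(x_s)|^2=\E\cos\omega(s)$. Hence $|a(x_s)|\le1-3\gamma$, where $\gamma=c\Lambda^{-2k_1}$.

\emph{Step 2: transport over the last $j$ steps.} Let $\rho=\epsilon'\gamma^2/\Lambda^2$, where
$\epsilon'$ is another small constant. For $z\in B_\CC(x_s,\rho)$ we have
$F^{(j)}(z)\in B_\CC(y,r)$. We can therefore define a holomorphic function $b_0$ on
$B_\CC(x_s,\rho)$ by
\[
e^{\ii p'\cdot z/\eta}\,b_0(z)=\E\Bigl[b(F^{(j)}(z))\,e^{\ii\theta\cdot F^{(j)}(z)}\Bigr].
\]
Let $z_u=\re z+\ii u\im z$. Since $F^{(j)}$ is real at real points,
\[
\bigl|\im\bigl(F^{(j)}(z)-D\Phi_s(x_s)z\bigr)\bigr|
\le C\rho^2+\rho\int_0^1|DF^{(j)}(z_u)-D\Phi_s(z_u)|\,du .
\]
Multiply by $|\theta|=\Lambda/\eta$ and exponentiate. Jensen's inequality and the Gaussian tail in
Lemma~\ref{lem:flow}(i) give
\[
|b_0|\le C\exp(C\Lambda^2\rho^2/\eta)\qquad\text{on }B_\CC(x_s,\rho).
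\]

\emph{Step 3: damping.} One more application of $S$ replaces the amplitude $b_0$ by $Tb_0$, where
\[
Tw(z)=\E\bigl[e^{-\ii p'\cdot g_\xi(z)}w(F_\xi(z))\bigr]
=a(z)w(z)+\E\bigl[e^{-\ii p'\cdot g_\xi(z)}\bigl(w(F_\xi(z))-w(z)\bigr)\bigr].
\]
For small $\epsilon'$ we have $|a|\le1-2\gamma$ and $|e^{-\ii p'\cdot g_\xi}|\le2$ on
$B_\CC(x_s,\rho)$. Put $\delta=4g_*\eta/\gamma$. By the Schwarz lemma,
$|w(F_\xi(z))-w(z)|\le\frac\gamma2\sup_{B_\CC(z,\delta)}|w|$. Hence
\[
|Tw(z)|\le(1-\gamma)\sup_{B_\CC(z,\delta)}|w| .
\]
Apply this $\ell=\lfloor\rho/(2\delta)\rfloor$ times. On $B_\CC(x_s,\rho/2)$ we obtain, for small
$\epsilon'$,
\[
|T^\ell b_0|\le C\exp\Bigl(\frac{C\Lambda^2\rho^2}{\eta}-\frac{\gamma^2\rho}{8g_*\eta}\Bigr)
\le Ce^{-c\gamma^2\rho/\eta}.
\]
This bounds $|S^{j+\ell}(be^{\ii\theta\cdot})|$ at the real points of that ball. At all other real
points this function is at most $1$.

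Finally, $g_*\ell\eta\le\rho/4$, and $\ell\eta\le t_0/2$ for small $\epsilon'$. So $n\ge j+\ell$,
and $\Phi_{(n-j-\ell)\eta}(x)$ is within $\rho/4$ of $x_s$. By Corollary~\ref{cor:conc},
$X_{n-j-\ell}$ lies in the ball except with probability $Ce^{-c\rho^2/\eta}$. The Markov property
gives the lemma with $\alpha=8k_1+4$.
\end{proof}

\subsection{High Frequencies}

\begin{proof}[Proof of Proposition~\ref{prop:fourier}]
Put $\beta=1/(2\alpha)$. For $|\theta|\le\eta^{-1-\beta}$, Lemma~\ref{lem:moderate} with $b=1$ gives
the bound $C\exp(-c\eta^{-1/2})$. So assume $\eta^{-1-\beta}\le|\theta|\le\eta^{-k}$, and take $k'$
and $U$ from Lemma~\ref{lem:bracket}. Set
\[
\varepsilon=\frac{\beta}{5k'},\qquad \delta=\frac{\eta^\varepsilon}{|\theta|},\qquad
L_i=\bigl\lceil\eta^{-1}(\delta/\eta)^{1/i}\bigr\rceil,\qquad \tau_i=\eta L_i\qquad(k\le i\le k'),
\]
and let $m=1+\max_iiL_i$. Since $\eta^k\le\delta/\eta\le\eta^\beta$,
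\begin{equation}\label{eq:scales}
\delta\le\eta\tau_i^i\le2^i\delta,\qquad \eta\le\tau_i\le2\eta^{5\varepsilon},\qquad
m\eta\le C\eta^{5\varepsilon}.
\end{equation}

In this proof $\|\cdot\|$ is the norm of $L^2(\R^d)$, and products of maps are compositions. For maps
and vector fields, $O(\cdot)$ refers to every fixed $C^l(\R^d)$ norm, uniformly in the samples. A
word of length $j\le1/\eta$ is a diffeomorphism, and both it and its inverse are $\id+O(j\eta)$.
Composition with either is therefore uniformly bounded on the Sobolev space $H^s$ for each integer
$s\ge0$. By duality the same holds for $s<0$.

Let $\psi$ be smooth and compactly supported in $U$, and put
$Q=\E\|\psi\circ F^{(m)}-S^m\psi\|^2$. A change of variables gives
\begin{equation}\label{eq:var}
\|S^m\psi\|^2=\E\|\psi\circ F^{(m)}\|^2-Q\le(1+C\eta^{5\varepsilon})\|\psi\|^2-Q .
\end{equation}
The first two steps prove that
\begin{equation}\label{eq:Q}
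Q^{1/2}\ge c\delta\|\nabla\psi\|-C\delta^2\|\nabla^2\psi\| .
\end{equation}

\emph{Step 1: $Q$ controls commutators.} Fix $i\in[k,k']$. Let $Z_1,\dots,Z_i$ be words of length
$L_i$, independent of each other and of $\xi,\xi'$. Define
\[
G_0=F_\xi F_{\xi'}^{-1},\qquad G_j=Z_jG_{j-1}Z_j^{-1}G_{j-1}^{-1}\qquad(1\le j\le i).
\]
By induction, $G_i$ is a product of $2^i$ maps of the form $(WG_0W^{-1})^{\pm1}$. Each $W$ is a
product of distinct $Z_j$, possibly empty. Thus $W$ is a word of length at most $m-1$, independent of
$\xi,\xi'$.

Choose a further independent word $W'$ so that $WF_\xi W'$ and $WF_{\xi'}W'$ are words of length
$m$. Changing variables by $WF_{\xi'}W'$, we get
\[
\E\|\psi\circ(WG_0W^{-1})-\psi\|^2
\le C\,\E\|\psi\circ(WF_\xi W')-\psi\circ(WF_{\xi'}W')\|^2\le CQ .
\]
For the diffeomorphisms $P,P'$ that occur here,
\[
\|\psi\circ P^{-1}-\psi\|\le C\|\psi\circ P-\psi\|,\qquad
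\|\psi\circ(PP')-\psi\|\le C\|\psi\circ P-\psi\|+\|\psi\circ P'-\psi\|.
\]
It follows that $\E\|\psi\circ G_i-\psi\|^2\le CQ$.

\emph{Step 2: commutators control the gradient.} Let $P=\id+\sigma a$ and $P'=\id+\sigma'b$, where
$a,b=O(1)$ and $\sigma,\sigma'>0$ are small. Then
\[
(PP'-P'P)(x)=\sigma\sigma'\int_0^1
\bigl[Da(x+u\sigma'b(x))\,b(x)-Db(x+u\sigma a(x))\,a(x)\bigr]du .
\]
Since $PP'P^{-1}P'^{-1}=\id+(PP'-P'P)\circ(P'P)^{-1}$, this yields
\[
PP'P^{-1}P'^{-1}=\id+\sigma\sigma'\bigl(-\ad_ab+O(\sigma+\sigma')\bigr).
\]
Now $G_0=\id+\eta(\zeta+O(\eta))$ and $Z_j=\id-\tau_i(a_j+O(\tau_i))$, where $a_j$ is the average of
the sample gradients used in $Z_j$. By induction,
\[
G_i=\id+\eta\tau_i^i\bigl(\zeta_i+O(\tau_i)\bigr),\qquad
\zeta_i=\ad_{a_i}\cdots\ad_{a_1}\zeta .
\]
The maps $\id+u(G_i-\id)$, $0\le u\le1$, are diffeomorphisms close to the identity. So Taylor's
formula with integral remainder and \eqref{eq:scales} give
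\[
\delta\|\zeta_i\cdot\nabla\psi\|\le\|\psi\circ G_i-\psi\|+C\delta\tau_i\|\nabla\psi\|
+C\delta^2\|\nabla^2\psi\| .
\]
The field $\zeta_i$ is linear in each of the independent fields $a_j$, and $\E a_j=\bar g$. Hence
$\E[\zeta_i\mid\xi,\xi']=\ad^i\zeta$. By Jensen's inequality and Lemma~\ref{lem:bracket},
\[
\sum_{i=k}^{k'}\E\|\zeta_i\cdot\nabla\psi\|^2\ge c\|\nabla\psi\|^2 .
\]
Together with Step 1 and $\tau_i\to0$, this proves \eqref{eq:Q}.

\emph{Step 3: iteration.} Take $\chi_0\in C_c^\infty(U)$ equal to $1$ on $K$, and put
$\psi_j=S^j(\chi_0e^{\ii\theta\cdot})$. We use only $j\le m\lceil\eta^{-4\varepsilon}\rceil$, so
that $j\eta\le C\eta^\varepsilon$. For these $j$, the function $\psi_j$ is compactly supported in
$U$, and
\[
\|\psi_j\|_{H^s}\le C_s|\theta|^s\qquad(s\in\mathbb Z).
\]
Let $M'=2M+2kd$, and suppose that $\|\psi_j\|\ge\eta^{M'}$. We use the interpolation inequalities
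\[
\|\psi\|\le\|\psi\|_{H^1}^{s/(s+1)}\|\psi\|_{H^{-s}}^{1/(s+1)},\qquad
\|\psi\|_{H^2}\le\|\psi\|^{1-2/s}\|\psi\|_{H^s}^{2/s},
\]
with a fixed integer $s>8M'/\varepsilon$. For small $\eta$ they give
\[
\|\nabla\psi_j\|\ge\eta^{\varepsilon/4}|\theta|\,\|\psi_j\|,\qquad
\|\nabla^2\psi_j\|\le\eta^{-\varepsilon/4}|\theta|^2\|\psi_j\| .
\]
By \eqref{eq:Q}, $Q^{1/2}\ge(c\eta^{5\varepsilon/4}-C\eta^{7\varepsilon/4})\|\psi_j\|$. Then
\eqref{eq:var} gives
\[
\|\psi_{j+m}\|^2\le(1-\eta^{3\varepsilon})\|\psi_j\|^2 .
\]
After $\lceil\eta^{-4\varepsilon}\rceil$ such blocks, the squared norm would be at most
$C\exp(-\eta^{-\varepsilon})$. So in any case $\|\psi_j\|<\eta^{M'}$ for some $j$ in our range. For
this $j$, the Sobolev embedding gives
\[
\|\psi_j\|_\infty\le C\|\psi_j\|^{1/2}\|\psi_j\|_{H^{2d}}^{1/2}\le C\eta^{M'/2}|\theta|^d\le C\eta^M .
\]
Finally, $j\le n$ for small $\eta$, and $\E_xe^{\ii\theta\cdot X_n}=S^{n-j}\psi_j(x)$ for $x\in K$.
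\end{proof}

\section{Proof of the Stationary Estimate}\label{app:stat}

We prove Proposition~\ref{prop:stat}. Call a quantity \emph{negligible} if it is $O(e^{-c/\eta})$
for some $c>0$. By Corollary~\ref{cor:conc}, $\pi$ gives negligible mass to the complement of any
fixed ball around $0$.

Let $b$ be a bounded Borel function that is also bounded and holomorphic on a fixed complex ball
around $0$. Apply Lemma~\ref{lem:moderate} with $t_0=1$, with half the radius of that ball, and with
$n$ so large that $\Phi_{n\eta}(K)$ is close to $0$. Integrating over $x\sim\pi$ shows that
\begin{equation}\label{eq:annulus}
\int b(x)e^{\ii\theta\cdot x}\,\pi(dx)\quad\text{is negligible, uniformly for }
p_0\le\eta|\theta|\le2p_0 .
\end{equation}
The estimate depends on $b$ only through its bound and the radius. Fix $r>0$ such that $5r<r_0$ and
the closed real ball of radius $3r$ around $0$ lies in $K$.

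\emph{Step 1: a cancellation property of the filter.} Let $\Theta:\R^d\to\R^d$ be continuous with
$|\Theta-\id|\le C\eta$, and suppose that it extends holomorphically to $B_\CC(0,r)$ with the same
bound. Let $b$ be a bounded Borel function on $\R^d\cup B_\CC(0,4r)$ that is holomorphic on the
ball. We claim that, uniformly in $y\in\R^d$,
\begin{equation}\label{eq:filter}
\int\kappa(\Theta(x)-y)\,b(\Theta(x))\,\pi(dx)\quad\text{is negligible if }|y|>3r\text{ or }b(y)=0 .
\end{equation}
In both cases we can write $b(z)=\sum_i(z_i-y_i)b_i(z)$ on $B_\CC(0,r)$, with $b_i$ holomorphic and
bounded uniformly in $y$. If $|y|\le3r$ and $b(y)=0$, take
$b_i(z)=\int_0^1\partial_ib(y+u(z-y))\,du$. If $|y|>3r$, take
\[
b_i(z)=\frac{(z_i-y_i)\,b(z)}{\sum_j(z_j-y_j)^2};
\]
here the denominator has real part at least $|y|^2/3$.

The region $|x|\ge r/2$ contributes a negligible amount to \eqref{eq:filter}, because
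$|\kappa|\le C\eta^{-d}$. For the rest, integration by parts gives
\[
w_i\,\kappa(w)=\ii\eta\,(2\pi)^{-d}\int e^{\ii\theta\cdot w}(\partial_i\chi)(\eta\theta)\,d\theta .
\]
This is a superposition of frequencies in $p_0\le\eta|\theta|\le2p_0$, with total weight
$O(\eta^{1-d})$. Apply \eqref{eq:annulus} to the bounded amplitudes
$\mathbf 1_{|x|<r/2}\,b_i(\Theta(x))\,e^{\ii\theta\cdot(\Theta(x)-x)}$. This proves
\eqref{eq:filter}.

Let $q=\kappa*\pi$, so that $\int\psi q=\int\Pi\psi\,d\pi$, $\int q=1$ and $\|q\|_{L^1}\le C$.
Taking $b=1$ and $\Theta=\id$ in \eqref{eq:filter} shows that $q(y)$ is negligible uniformly for
$|y|>3r$. Also $|q(y)|\le C|y|^{-2d-2}$ outside a fixed large ball. The geometric mean of these two
bounds shows that
\begin{equation}\label{eq:tail}
\int_{\R^d\setminus K}|q|\quad\text{is negligible.}
\end{equation}

\emph{Step 2: $q$ is almost stationary.} Let $\psi$ be a $C^1$ function vanishing outside $B'$, and
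fix $\xi$. For $0\le s\le1$ put
\[
F_s=\id-s\eta g_\xi,\qquad \psi_s=\psi\circ F_s,\qquad
a_s=-\eta(DF_s)^{-1}g_\xi,\qquad \Theta_s=F_s^{-1}\circ F_\xi .
\]
Then $\partial_s\psi_s=a_s\cdot\nabla\psi_s$ and $\partial_s\Theta_s=-a_s\circ\Theta_s$. Also,
$\psi_s$ vanishes outside $B'$. Differentiating $(\Pi\psi_s)\circ\Theta_s$ in $s$ gives
\[
\Pi(\psi\circ F_\xi)(x)-(\Pi\psi)(F_\xi(x))
=\int_0^1\!\int_{B'}\kappa(\Theta_s(x)-y)\,\bigl(a_s(y)-a_s(\Theta_s(x))\bigr)\cdot\nabla\psi_s(y)\,dy\,ds .
\]
For small $\eta$, the field $a_s$ and the map $\Theta_s$ are holomorphic on $B_\CC(0,4r)$, with
$|a_s|+|\Theta_s-\id|\le C\eta$. Integrate the identity against $\pi(dx)$, and apply
\eqref{eq:filter} to the components of $b(z)=a_s(y)-a_s(z)$, which vanishes at $z=y$. Then average
over $\xi$ and use $\int S\Pi\psi\,d\pi=\int\Pi\psi\,d\pi$. We obtain
\begin{equation}\label{eq:quasi}
\Bigl|\int(S\psi-\psi)\,q\Bigr|\le Ce^{-c/\eta}\Lip\psi .
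\end{equation}
By approximation, this holds for all Lipschitz $\psi$ vanishing outside $B'$.

\emph{Step 3: contraction.} Let $\varphi$ be as in Proposition~\ref{prop:stat}. Each $S^j\varphi$
vanishes outside $B'$, and $\Lip(S^j\varphi)\le e^{Cj\eta}$. Take
$n=\lfloor\epsilon/\eta^2\rfloor$ with a small constant $\epsilon$. Summing \eqref{eq:quasi} over
$\psi=S^j\varphi$, $j<n$, gives
\[
\Bigl|\int(S^n\varphi-\varphi)\,q\Bigr|\le Cn\,e^{(C\epsilon-c)/\eta},
\]
which is negligible. By Lemma~\ref{lem:flow}(iv), $S^n\varphi-\int\varphi\,d\pi$ is negligible
uniformly on $K$, and it is bounded on $\R^d$. Using \eqref{eq:tail}, $\int q=1$ and
$\|q\|_{L^1}\le C$, we conclude that $\int(S^n\varphi)\,q-\int\varphi\,d\pi$ is negligible. Since
$\int\varphi q=\int\Pi\varphi\,d\pi$, the proposition follows. \qed

\begin{thebibliography}{99}\small

\bibitem{LTE} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and dynamics of stochastic
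gradient algorithms I: Mathematical foundations. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{FGLLL} Y.~Feng, T.~Gao, L.~Li, J.-G.~Liu and Y.~Lu. Uniform-in-time weak error analysis for
stochastic gradient descent algorithms via diffusion approximation. \emph{Commun. Math. Sci.} 18,
2020. arXiv:1902.00635.

\bibitem{LW} L.~Li and Y.~Wang. On uniform-in-time diffusion approximation for stochastic gradient
descent. arXiv:2207.04922.

\bibitem{BDE} C.-E.~Br\'ehier, M.~Dambrine and N.~En-Nebbazi. Error analysis for stochastic gradient
optimization schemes using modified equations. arXiv:2411.05538.

\bibitem{DDB} A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size
stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.

\bibitem{CSX} P.~Chen, Q.-M.~Shao and L.~Xu. A probability approximation framework: Markov process
approach. arXiv:2011.10985.

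\bibitem{Wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang and S.~T.~Maguluri. Constant-stepsize
stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds.
arXiv:2602.13960.

\bibitem{Seo} J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD.
arXiv:2609.39144.

\bibitem{ZX} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation.
arXiv:2609.14922.

\bibitem{TT} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving
stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.

\bibitem{DF} A.~Debussche and E.~Faou. Weak backward error analysis for SDEs. \emph{SIAM J. Numer.
Anal.} 50, 2012.

\bibitem{GBT} N.~Gast, L.~Bortolussi and M.~Tribastone. Size expansions of mean field approximation:
Transient and steady-state analysis. \emph{Performance Evaluation} 129, 2019.

\bibitem{BG} G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity
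symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.} 74,
1994.

\bibitem{HL} E.~Hairer and C.~Lubich. The life-span of backward error analysis for numerical
integrators. \emph{Numer. Math.} 76, 1997.

\bibitem{BR} R.~N.~Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic
Expansions}. Wiley, 1976.

\bibitem{Hor} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}
119, 1967.

\bibitem{Dol} D.~Dolgopyat. On mixing properties of compact group extensions of hyperbolic systems.
\emph{Israel J. Math.} 130, 2002.

\bibitem{LM} G.~Lebeau and L.~Michel. Spectral analysis of hypoelliptic random walks. \emph{J. Inst.
Math. Jussieu} 14, 2015.

\end{thebibliography}

\end{document}
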